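# WHAT POLYNOMIAL PROBES MEASURE: TWO-SIDED LAWS FOR THE OFF-GAUSSIAN ORDER SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order spectrum records how much target variance each additional polynomial degree lets a probe explain. For Gaussian representations, Hermite calculus says exactly what these numbers mean. For other laws, the existing calibration bound involves a Gram deviation that can grow with dimension and a residual that is generally unknown. We show that the main Hermite identities survive as sharp two-sided inequalities whenever the representation has density $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$. For every $m$, the mean squared $m$-th derivative of the regression function lies between $\alpha^m$ and $\beta^m$ times the $m$-th factorial moment of the spectrum. This yields a two-sided Mehler formula for the score of every polynomial probe under noise. It also calibrates the degree-$k$ increment to a Hermite energy within $2k(\beta/\alpha-1)$, for every target and in every dimension. Further consequences are a guarantee that least-squares probes predict small interventions nearly optimally, a data-processing inequality across layers, and a non-Gaussian form of Nelson's hypercontractive inequality.

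## 1 INTRODUCTION

A probe predicts a target from frozen activations (Alain & Bengio, 2017). When a linear probe fails, one can raise its degree and record the gain at each step. Anonymous (2027) showed that for a Gaussian representation these gains are the Hermite energies of the regression function, and named them the order spectrum. For other laws, that work bounds the discrepancy by a Gram deviation and an approximation residual. It leaves open how to calibrate the spectrum for broader families, and how readout degree relates to interventions.

Both questions have exact answers for Gaussians. Differentiation lowers Hermite degree by one, and noise multiplies each degree by a known factor. Neither statement holds for the orthogonal polynomials of a general law. Recent work shows that, under strongly log-concave laws, functions with small gradient are close to low-degree polynomials (Bizeul, 2026). An approximation bound of this kind shows that some degree suffices. To interpret a measured spectrum, one needs control in both directions.

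We obtain this control in two steps. First, we compare each factorial moment of the spectrum with the corresponding derivative energy of the regression function. The constants are optimal and depend only on the curvature of the log-density, however many derivatives are taken.

Second, we sum these inequalities to obtain a **two-sided Mehler formula**. The clean spectrum then brackets the score of every polynomial probe, and of the Bayes-optimal readout, at every noise level.

Finally, we apply these results to calibration and interventions. Because the two sides coincide in the Gaussian case, they give a degree-by-degree calibration with no residual. They also show that a probe fitted to function values approximates derivatives nearly as well as any polynomial of its degree.

Sections 2 and 3 state the two theorems. Sections 4 through 7 give their consequences, and Section 8 examines the hypotheses. Section 9 discusses earlier work and Section 10 the limitations. The main proofs are in the appendices.

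## 2 The Off-Gaussian Order Spectrum

In this section we define the spectrum without a Gaussian reference and state the main theorem.

**Preliminaries:** Let $Z\in\mathbb R^d$ have law $\mu(dz)=e^{-V(z)}dz$, with $V$ smooth and $\mathbb Ee^{c|Z|}<\infty$ for all $c$. Let $Y$ be a target with mean zero and variance one, and put $f(z)=\mathbb E[Y\mid Z=z]$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Tensors carry the Frobenius norm, so
$$\|\nabla^mf\|^2=\sum_{i_1,\dots,i_m}\mathbb E\big[(\partial_{i_1}\cdots\partial_{i_m}f(Z))^2\big].$$
The space $H^m(\mu)$ consists of functions whose weak derivatives through order $m$ lie in $L^2(\mu)$. We set $\|\nabla^mf\|=\infty$ if $f\notin H^m(\mu)$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(\mu)$. For any $g\in L^2(\mu)$, write $g_k=(\Pi_k-\Pi_{k-1})g$, with $\Pi_{-1}=0$.

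**Definition 1 (Order spectrum).** *The optimal degree-$k$ probe has score $R^2_{\le k}(Y;Z)=\|\Pi_kf\|^2$. The order spectrum is the sequence*
$$\Delta_k(Y;Z)=R^2_{\le k}-R^2_{\le k-1}=\|f_k\|^2,\qquad k\ge1.\tag{1}$$

Polynomials are dense in $L^2(\mu)$, so the spectrum sums to the Bayes-optimal score $R^2_{\le\infty}=\|f\|^2$. For standard Gaussian $Z$, $\Delta_k$ is the Hermite energy $s_k$ of Anonymous (2027).

**Definition 2 (Curvature conditions).** *For $\alpha,\beta>0$, consider the conditions*
$$(\mathrm L_\alpha):\ \nabla^2V\succeq\alpha I\ \text{ everywhere},\qquad(\mathrm U_\beta):\ \nabla^2V\preceq\beta I\ \text{ everywhere}.$$
*When both hold, we write $\kappa=\beta/\alpha$.*

These conditions allow dependent coordinates. For any $\kappa>1$, they also allow laws that become singular to every Gaussian as $d$ grows. The spectrum is unchanged by invertible affine maps, so $\kappa$ may be minimized over such maps.

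Condition $(\mathrm U_\beta)$ is automatic for noisy representations. If $Z=Z_0+\sigma\xi$, with $\xi$ an independent standard Gaussian, then
$$\nabla^2V(z)=\sigma^{-2}I-\sigma^{-4}\,\mathrm{Cov}(Z_0\mid Z=z)\preceq\sigma^{-2}I.\tag{2}$$
This covers every finite mixture of Gaussian VAE posteriors whose covariances are at least $\sigma^2I$.

Write $(k)_m=k(k-1)\cdots(k-m+1)$, with $(k)_0=1$.

**Theorem 1.** *For every dimension, every target and every integer $m\ge1$,*
$$\alpha^m\sum_k(k)_m\,\Delta_k\ \le\ \|\nabla^mf\|^2\ \le\ \beta^m\sum_k(k)_m\,\Delta_k.\tag{3}$$
*The left inequality requires only $(\mathrm L_\alpha)$. The right inequality requires only $(\mathrm U_\beta)$.*

At $m=1$, the mean order $\sum_kk\Delta_k$ is determined within a factor $\kappa$ by the mean squared gradient. More generally, under both conditions, $f\in H^m(\mu)$ if and only if $\sum_kk^m\Delta_k<\infty$. The decay of the spectrum therefore measures the smoothness of the target to all orders, although only the Hessian of $V$ is controlled.

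By centering and scaling, (3) holds for every $g\in L^2(\mu)$, with $\|g_k\|^2$ in place of $\Delta_k$. Two special cases are
$$\|g-\Pi_{k-1}g\|^2\le\frac{\|\nabla^mg\|^2}{\alpha^m(k)_m}\quad(k\ge m),\qquad\|\nabla^mp\|^2\le\beta^m(k)_m\|p\|^2\quad(p\in\mathcal P_k).$$
These are dimension-free Jackson and Bernstein inequalities of every order, with the Gaussian constants. Appendix A proves the theorem.

## 3 The Spectrum under Noise

We now perturb the representation and refit the probe. Let $Z_t=Z+\sqrt t\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $(Y,Z)$. For standard Gaussian $Z$, Mehler's formula says that this noise multiplies the degree-$k$ energy by $(1+t)^{-k}$.

**Theorem 2.** *For every $t>0$ and every $K\in\{1,2,\dots,\infty\}$,*
$$\sum_{k\le K}\frac{\Delta_k(Y;Z)}{(1+\beta t)^k}\ \le\ R^2_{\le K}(Y;Z_t)\ \le\ \sum_{k\le K}\frac{\Delta_k(Y;Z)}{(1+\alpha t)^k}.\tag{4}$$
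*The left inequality requires only $(\mathrm U_\beta)$. The right inequality requires only $(\mathrm L_\alpha)$.*

No regularity of the target is assumed. At $K=\infty$, the middle term is the score of the best measurable readout. In particular, for every $k$,
$$(1+\beta t)^{-k}R^2_{\le k}(Y;Z)\ \le\ R^2_{\le\infty}(Y;Z_t)\ \le\ R^2_{\le k}(Y;Z)+(1+\alpha t)^{-(k+1)}.\tag{5}$$

Equation 5 characterizes when polynomial probes go blind. Consider any sequence of representations and targets with fixed $\alpha$ and $\beta$. The following statements are equivalent:

- The score of every fixed-degree probe tends to zero.
- At some fixed noise level, the Bayes-optimal score tends to zero.
- At every fixed noise level, however small, the Bayes-optimal score tends to zero.

Within this family, information missed by all low-degree probes is exactly the information that slight noise erases. Appendix B gives the proof of Theorem 2.

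## 4 Calibrating the Spectrum

The bound of Anonymous (2027, Proposition 2) compares $\Delta_k$ with the Hermite energy of the same function $f$ under $\gamma=\mathcal N(0,I_d)$. It depends on $\rho_k$, the operator-norm distance from the identity to the Gram matrix of the normalized Hermite features through degree $k$.

This comparison deteriorates with dimension. Suppose the coordinates of $Z$ are independent and standardized, with common third moment $a\ne0$. The row of the Gram matrix indexed by the constant feature gives $\rho_3\ge|a|\sqrt{d/6}$, even when $\kappa$ is close to one. Moreover, the values of $f$ at typical points of $\gamma$ can be changed with almost no effect under $\mu$.

We instead compare with Gaussian coordinates that carry the same information. Let $T$ be the quadratic optimal transport map from $\gamma$ to $\mu$, and put $X=T^{-1}(Z)$. Then $X$ is standard Gaussian, it is defined without labels, and $s_k(Y;X)$ is a Hermite spectrum.

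**Proposition 1.** *Under $(\mathrm L_\alpha)$ and $(\mathrm U_\beta)$, for every target and every $k\ge1$,*
$$\Big|R^2_{\le k}(Y;Z)-\sum_{j\le k}s_j(Y;X)\Big|\le\sqrt{k(k+1)}\,\frac{\kappa-1}{\sqrt\kappa}.\tag{6}$$
*Consequently, $|\Delta_k(Y;Z)-s_k(Y;X)|\le2k(\kappa-1)$.*

The bound involves neither the dimension nor an approximation residual. The probes are fitted on $Z$, so $T$ never has to be computed. Propositions 1 through 4 are proved in Appendix C.

## 5 Probes and Interventions

Suppose the target is computed by later layers, so that $Y=f(Z)$. The tensor $\nabla^mf$ then gives the $m$-th order response to a small edit of the activations.

A least-squares probe is fitted to the values of $f$ alone, and in general it need not approximate derivatives well. Even for the uniform law on an interval, polynomial projection is not bounded in $H^1$ uniformly in the degree (Canuto & Quarteroni, 1982). The curvature conditions exclude this failure.

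**Proposition 2.** *Under $(\mathrm L_\alpha)$ and $(\mathrm U_\beta)$, for all $k\ge0$, $m\ge1$ and $f\in H^m(\mu)$,*
$$\|\nabla^m(f-\Pi_kf)\|^2\le\kappa^m\min_{p\in\mathcal P_k}\|\nabla^m(f-p)\|^2.\tag{7}$$

Thus the ordinary probe predicts first-order intervention effects within a factor $\kappa$ of the best polynomial fitted directly to those effects. The same probe works for every $m$, and the factor is independent of degree and dimension.

## 6 The Spectrum across Layers

Computation can increase the information available to a restricted predictor (Xu et al., 2020). An invertible map can, for example, turn a quadratic target into a linear one (Anonymous, 2027). The next result bounds how far a network can move the spectrum toward low degrees.

**Proposition 3.** *Let $Z$ satisfy $(\mathrm L_\alpha)$, let $\Phi:\mathbb R^d\to\mathbb R^{d'}$ be $L$-Lipschitz, and let $Z'=\Phi(Z)+\sigma\xi$, where $\sigma\ge0$ and $\xi$ is a standard Gaussian independent of $(Y,Z)$. Suppose $Z'$ satisfies $(\mathrm U_\beta)$, and put $c=\beta L^2/\alpha$. Then, for every target and every $\lambda\ge0$,*
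$$\sum_k\frac{\Delta_k(Y;Z')}{1+c\lambda k}\le\sum_k\frac{\Delta_k(Y;Z)}{1+\lambda k}.\tag{8}$$

For $\sigma>0$, equation 2 supplies the hypothesis on $Z'$, so the result applies to every Lipschitz network. Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives
$$\sum_k\frac{\Delta_k(Y;Z')}{k}\le c\sum_k\frac{\Delta_k(Y;Z)}{k}.$$
In this averaged sense, the network can divide the order of a target by at most $c$.

## 7 Hypercontractivity and Rare Targets

The upper half of Theorem 1 also extends the hypercontractive inequality of Nelson (1973) to the polynomial decomposition of a non-Gaussian law.

**Proposition 4.** *Under $(\mathrm L_\alpha)$ and $(\mathrm U_\beta)$, for every $g\in L^2(\mu)$ and $q\ge2$,*
$$\|g\|_{L^q(\mu)}^2\le\sum_{k\ge0}\big(1+\kappa(q-2)\big)^k\|g_k\|^2.\tag{9}$$
*If $Y$ is the standardized indicator of an event of probability $\delta$, and $1\le k\le\log(1/\delta)$, then*
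$$R^2_{\le k}(Y;Z)\le\frac{\delta}{1-\delta}\left(\frac{2e\kappa\log(1/\delta)}{k}\right)^k.\tag{10}$$

At $\kappa=1$, equation 9 is Nelson's inequality with its optimal constant $q-1$. Equation 10 shows that a sufficiently rare concept has a small low-degree $R^2$, even if the representation determines it exactly.

## 8 Role of the Curvature Conditions

**The constants are optimal.** Take a centered Gaussian with precision matrix $\mathrm{diag}(\alpha,\beta)$. Every function of the first coordinate attains the $\alpha$-bounds in (3) and (4). Every function of the second attains the $\beta$-bounds.

**The conditions are necessary if the bounds are to survive conditioning.** The law of $Z$ given $Z_t=y$ has potential $V(z)+|z-y|^2/(2t)$. It therefore satisfies (3) with constants $\alpha+1/t$ and $\beta+1/t$.

Conversely, suppose all these conditional laws satisfy (3) with these constants. Testing linear functions gives
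$$(\beta+1/t)^{-1}I\preceq\mathrm{Cov}(Z\mid Z_t=y)\preceq(\alpha+1/t)^{-1}I.$$
By (2), the potential of $Z_t$ then has Hessian between $\alpha I/(1+\alpha t)$ and $\beta I/(1+\beta t)$. Letting $t\to0$ recovers both curvature conditions.

**A Gram condition cannot replace them.** Fix $K$ and $t$. Let $\nu$ be the Gauss–Hermite law with $K+1$ atoms, which has Gaussian moments through order $2K+1$. Let $Y$ be a fair sign. Draw $Z$ from $\gamma$ when $Y=1$ and from $\nu^{\otimes d}$ otherwise.

Then $\rho_k=0$ and $\Delta_k=0$ for all $k\le K$. After adding noise, the two classes are still products of distinct one-dimensional laws, so $R^2_{\le\infty}(Y;Z_t)\to1$ as $d\to\infty$. Perfect Gram diagnostics through any fixed degree therefore give no dimension-free upper bound like (5).

## 9 Related Work

Polynomial probes have been used for safety monitoring (Oldfield et al., 2026) and characterized through affine invariance (Lee & Kondor, 2026). The order spectrum and the questions addressed here come from Anonymous (2027).

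The closest mathematical work concerns polynomial approximation. Bizeul & Klartag (2025) studied regression under log-concave laws that admit the Gaussian approximation rate. Bizeul (2026) proved that rate, with its exact constant, for all strongly log-concave laws. The left side of (3) at $m=1$ implies this rate, and we do not claim that consequence as new.

A related line builds on the heat-flow monotonicity of Klartag & Putterman (2023) to show that functions orthogonal to low-degree polynomials decay quickly under noise. See Chandrasekaran et al. (2026), who develop the theory for spin systems, and the proof of Theorem 40 in arXiv:2612.27425. For strongly log-concave laws, this decay is the special case of the right side of (4) in which the first increments vanish.

In the other direction, Kosov (2026) proves dimension-free Markov–Bernstein inequalities for product measures. Milman (2018) compares the eigenvalues of diffusion generators through contractions, and Chandrasekaran et al. (2026) give two-sided eigenvalue comparisons for Glauber dynamics. Eigenvalue comparisons do not describe the spectrum of an individual target. To our knowledge, the two-sided inequalities (3) and (4), and Propositions 1 through 4, are new.

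Our proof borrows one central idea. Balasubramanian & Kasiviswanathan (2026) use a Bochner estimate for curl-free symmetric tensor fields, with no loss in the rank, to bound Poincaré constants. Lemma 2 is a variational estimate of that kind, which we prove in full. Its scalar case goes back to Helffer & Sjöstrand (1994). We combine it with an induction that moves degree weights through the gradient.

## 10 Conclusion

Under two-sided curvature bounds, the order spectrum measures the smoothness of a target and its tolerance to noise, with optimal dimension-free constants. When $k(\kappa-1)$ is small, the first $k$ increments are close to Hermite energies. For any $\kappa$, least-squares probes carry guarantees about small interventions.

The main limitation is the lower curvature condition, which excludes multimodal activations and those supported on curved manifolds. For such laws, after Gaussian smoothing, we obtain the right side of (3) and the left side of (4). The last example in Section 8 shows that the remaining halves need some further hypothesis. All results concern population quantities, and we have not estimated $\kappa$ for trained networks.

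## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The appendices contain the proofs and state the external results they use.

## A PROOF OF THEOREM 1

We prove the first-derivative inequality simultaneously for all tensor fields $\nabla^rp$, with $p$ a polynomial. We then iterate it with weights.

### A.1 Notation and density

Polynomials are dense in $H^m(\mu)$ for every $m\ge0$. Cutoff and mollification reduce this claim to approximating $\varphi\in C_c^\infty$. Fourier inversion writes $\varphi$ as an integral of the functions $e^{i\theta\cdot z}$ that converges in $H^m(\mu)$. The Taylor series of each such function converges in $H^m(\mu)$ by the exponential moment assumption.

For a tensor field $U$, put $(\nabla U)_{aI}=\partial_aU_I$. The formal adjoint of $\partial_a$ in $L^2(\mu)$ is $\partial_a^*=\partial_aV-\partial_a$, and that of $\nabla$ is $(\nabla^*G)_I=\sum_a\partial_a^*G_{aI}$. Let $J$ exchange the first two indices of a tensor. Since $\partial_a\partial_b^*-\partial_b^*\partial_a=\partial_{ab}V$, every smooth compactly supported field $G$ satisfies the Bochner identity
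$$\|\nabla^*G\|^2=\langle\nabla G,J\nabla G\rangle+\mathbb E\sum_{a,b,I}\partial_{ab}V\,G_{aI}G_{bI}.\tag{11}$$

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near the origin, and put $\chi_R(z)=\chi(z/R)$.

For $r\ge0$, let
$$\mathcal V_r=\{\nabla^rp:p\text{ a polynomial}\},\qquad\mathcal V_r^j=\nabla^r\mathcal P_{r+j},\qquad\mathcal V_r^{-1}=\{0\}.$$
Then $\nabla\mathcal V_r^j=\mathcal V_{r+1}^{j-1}$. Each $U\in\mathcal V_r$ is a finite orthogonal sum $\sum_{j\ge0}U_j$, where $U_j$ lies in the orthogonal complement of $\mathcal V_r^{j-1}$ in $\mathcal V_r^j$. These projections are taken inside $\mathcal V_r$, not entry by entry.

Since $\mathcal V_r^0$ consists of the constant symmetric tensors, $U_0=\mathbb EU$. For $j\ge1$, define
$$u_j=\|U_j\|^2,\qquad v_j=\|(\nabla U)_{j-1}\|^2.$$
Thus $\mathrm{Var}(U):=\|U-\mathbb EU\|^2=\sum_{j\ge1}u_j$ and $\|\nabla U\|^2=\sum_{j\ge1}v_j$.

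### A.2 Two variance estimates

**Lemma 1.** *Under $(\mathrm U_\beta)$, for $U\in\mathcal V_r$ and $F\in\mathcal V_{r+1}$,*
$$\langle\nabla U,F\rangle^2\le\mathrm{Var}(U)\big(\|\nabla F\|^2+\beta\|F\|^2\big).$$

*Proof.* Put $G=\chi_RF$. Then $\langle\nabla U,G\rangle=\langle U-\mathbb EU,\nabla^*G\rangle$, and (11) gives $\|\nabla^*G\|^2\le\|\nabla G\|^2+\beta\|G\|^2$. Apply Cauchy–Schwarz and let $R\to\infty$. □

**Lemma 2.** *Under $(\mathrm L_\alpha)$, for $U\in\mathcal V_r$,*
$$\mathrm{Var}(U)\le\sup_{F\in\mathcal V_{r+1}}\big\{2\langle\nabla U,F\rangle-\|\nabla F\|^2-\alpha\|F\|^2\big\}.\tag{12}$$

The difficulty is that $F$ must be an iterated gradient. This restriction is what allows the induction in Appendix A.4.

*Proof.* Let $S$ denote symmetrization over all indices. For a symmetric rank-$r$ field $W$, put $CW=(I-S)\nabla W$, which is zero when $r=0$. Consider the linear space of test fields
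$$G=F+CW,\qquad F=\nabla^{r+1}\varphi,$$
where the function $\varphi$ and the symmetric field $W$ are smooth and compactly supported. Each $G$ is symmetric in its last $r$ indices. Hence $\nabla^*G$ is symmetric, and it has mean zero.

*Step 1: a lower bound for test fields.* We claim that
$$\|\nabla^*G\|^2\ge\|\nabla F\|^2+\alpha\|F\|^2.\tag{13}$$
The fields $F$ and $CW$ are pointwise orthogonal. The curvature term in (11) is therefore at least $\alpha\|G\|^2\ge\alpha\|F\|^2$.

For the other term, work at a single point. On tensors of rank $r+2$, let $P$ symmetrize the last $r+1$ indices. Put $M=\nabla^2W$. Then $JM=M$ and $\nabla G=\nabla F+(I-P)M$. Both $J$ and $P$ fix $\nabla F$, so
$$\nabla G\cdot J\nabla G=|\nabla F|^2+(I-P)M\cdot J(I-P)M.$$

We show that the last term is nonnegative. Replacing $M$ by $M-SM$ preserves both $(I-P)M$ and the relation $JM=M$. We may therefore assume $SM=0$.

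A uniform permutation of $r+2$ indices fixes the first index with probability $1/(r+2)$. Otherwise it is uniform on the double coset of $J$ under the permutations fixing that index. Hence
$$(r+2)S=P+(r+1)PJP.$$
Put $B=PM$. Since $PB=B$ and $SB=0$, this identity gives $B\cdot JB=-|B|^2/(r+1)$. It follows that
$$\Big|\frac{B+JB}{2}\Big|^2=\frac{r}{2(r+1)}|B|^2.$$
Also $|B|^2=M\cdot B=M\cdot(B+JB)/2$. Cauchy–Schwarz now gives $|B|^2\le\frac{r}{2(r+1)}|M|^2$. Therefore
$$(M-B)\cdot J(M-B)=|M|^2-\frac{2r+3}{r+1}|B|^2\ge\frac{r+2}{2(r+1)^2}|M|^2\ge0.$$
This proves (13).

*Step 2: density.* We claim that the fields $\nabla^*G$ are dense among the mean-zero symmetric rank-$r$ fields in $L^2(\mu)$. Let $\Omega$ be a square-integrable symmetric field orthogonal to all of them. We must show that $\Omega$ is constant.

Taking $\varphi=0$ shows that $\Omega$ is orthogonal to every $C^*CW$. Here the formal adjoint $C^*$ is $\nabla^*$, restricted to fields that are symmetric in their last $r$ indices and annihilated by $S$.

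We use the theorem of Chernoff (1973): if a first-order system on $\mathbb R^d$ is formally symmetric, has smooth coefficients, and has bounded first-order coefficients, then all its powers are essentially self-adjoint on $C_c^\infty$. After conjugation by $e^{-V/2}$, it applies to
$$\begin{pmatrix}0&C^*\\C&0\end{pmatrix},$$
whose first-order coefficients are constant. The square of this operator is block diagonal, so $C^*C$ is essentially self-adjoint.

The field $\Omega$ lies in the kernel of the adjoint of $C^*C$, and hence in the kernel of its closure. There are thus smooth compactly supported fields $W_n\to\Omega$ with $C^*CW_n\to0$ in $L^2(\mu)$. Then
$$\|CW_n\|^2=\langle W_n,C^*CW_n\rangle\to0,$$
so $C\Omega=0$ as a distribution.

Both $\Omega$ and $\nabla\Omega$ are therefore symmetric. Applying the Poincaré lemma $r$ times gives $\Omega=\nabla^rg$ for a distribution $g$. Taking $W=0$ in the orthogonality relation now yields
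$$(\nabla^*)^{r+1}\nabla^{r+1}g=0.\tag{14}$$
This equation has smooth coefficients and principal part $(-\sum_a\partial_a^2)^{r+1}$. By elliptic regularity, $g$ is smooth.

Condition $(\mathrm L_\alpha)$ implies the Poincaré inequality $\mathrm{Var}(h)\le\alpha^{-1}\|\nabla h\|^2$ (Bakry et al., 2014). Applied to truncations, it shows that a smooth function with gradient in $L^2(\mu)$ is itself in $L^2(\mu)$. Since $\nabla^rg=\Omega$, we obtain $\nabla^jg\in L^2(\mu)$ for all $j\le r$.

Put $\ell=r+1$ and test (14) against $\chi_R^{2\ell}g$. For $1\le i\le\ell$ and $R\ge1$, we have $|\nabla^i\chi_R^{2\ell}|\le cR^{-1}\chi_R^\ell$. The Leibniz rule and Cauchy–Schwarz give
$$\|\chi_R^\ell\nabla^\ell g\|^2\le\frac{c'}{R}\,\|\chi_R^\ell\nabla^\ell g\|\sum_{j\le r}\|\nabla^jg\|,$$
with constants independent of $R$. Letting $R\to\infty$ gives $\nabla\Omega=\nabla^\ell g=0$, which proves the claim.

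*Step 3: conclusion.* By Step 2,
$$\mathrm{Var}(U)=\sup_G\big\{2\langle U,\nabla^*G\rangle-\|\nabla^*G\|^2\big\}.$$
Because $\nabla U$ is symmetric, $\langle U,\nabla^*G\rangle=\langle\nabla U,G\rangle=\langle\nabla U,F\rangle$. Equation 13 therefore gives (12) with the supremum over $F=\nabla^{r+1}\varphi$, $\varphi\in C_c^\infty$. Approximating $\varphi$ by polynomials in $H^{r+2}(\mu)$ completes the proof. □

### A.3 Moving weights through the gradient

**Lemma 3.** *Let $a_j,b_j\ge0$, and let $(w_j)_{j\ge1}$ be nonnegative and nondecreasing. If $\sum_ja_ju_j\le\sum_jb_jv_j$ for every $U\in\mathcal V_r$, then*
$$\sum_jw_ja_ju_j\le\sum_jw_jb_jv_j\qquad\text{for every }U\in\mathcal V_r.$$
*The same holds with $u$ and $v$ exchanged. Both statements also hold with $\mathcal V_r^K$ in place of $\mathcal V_r$.*

*Proof.* Fix $i\ge1$. Subtracting an element of $\mathcal V_r^{i-1}$ from $U$ leaves $u_j$ and $v_j$ unchanged for $j\ge i$. Since $\nabla\mathcal V_r^{i-1}=\mathcal V_{r+1}^{i-2}$, we can choose this element so that $v_j$ becomes zero for all $j<i$. Apply the hypothesis to the modified field and drop the terms with $j<i$ on the left. This gives
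$$\sum_{j\ge i}a_ju_j\le\sum_{j\ge i}b_jv_j.$$
Multiply by $w_i-w_{i-1}\ge0$, with $w_0=0$, and sum over $i$.

For the exchanged statement, subtract $\sum_{j<i}U_j$ instead. In $\mathcal V_r^K$, only $i\le K$ contributes, and both modifications stay in that space. □

### A.4 Induction on the degree

**Lower bound.** Assume $(\mathrm L_\alpha)$. We prove by induction on $K$ that
$$\alpha\sum_j\min(j,K)\,u_j\le\sum_jv_j\qquad\text{for all }r\text{ and all }U\in\mathcal V_r.\tag{15}$$
The case $K=0$ is trivial. Suppose (15) holds for $K$. Applying it to $F\in\mathcal V_{r+1}$ gives
$$\|\nabla F\|^2+\alpha\|F\|^2\ge\alpha\sum_{j\ge1}\min(j,K+1)\,\|F_{j-1}\|^2.$$
Insert this in Lemma 2 and maximize over each orthogonal component of $F$. We obtain
$$\alpha\sum_ju_j\le\sum_j\frac{v_j}{\min(j,K+1)}.$$
Lemma 3 with $w_j=\min(j,K+1)$ gives (15) for $K+1$. Taking $K$ larger than the degree of $U$ yields
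$$\alpha\sum_jj\,u_j\le\sum_jv_j.\tag{16}$$

**Upper bound.** Assume $(\mathrm U_\beta)$. We prove by induction on $K$ that
$$\sum_jv_j\le\beta\sum_jj\,u_j\qquad\text{for all }r\text{ and all }U\in\mathcal V_r^K.\tag{17}$$
The case $K=0$ is trivial. For $U\in\mathcal V_r^{K+1}$, put
$$F=\sum_{j\ge1}\frac{(\nabla U)_{j-1}}{j}\in\mathcal V_{r+1}^K,\qquad A=\langle\nabla U,F\rangle=\sum_j\frac{v_j}{j}.$$
The induction hypothesis gives
$$\|\nabla F\|^2+\beta\|F\|^2\le\beta\sum_{j\ge1}j\,\|F_{j-1}\|^2=\beta A.$$
By Lemma 1, $A^2\le\beta A\,\mathrm{Var}(U)$. Thus $\sum_jv_j/j\le\beta\sum_ju_j$. Lemma 3 with $w_j=j$ gives (17) for $K+1$.

### A.5 Higher derivatives and passage to the limit

Define $\mathcal E_m(U)=\sum_{j\ge0}(j)_m\|U_j\|^2$, so that $\mathcal E_0(U)=\|U\|^2$. For $m\ge1$, the weights $w_j=(j-1)_{m-1}$ are nonnegative and nondecreasing, and $jw_j=(j)_m$. Applying Lemma 3 to (16) and (17) gives
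$$\alpha\,\mathcal E_m(U)\le\mathcal E_{m-1}(\nabla U)\le\beta\,\mathcal E_m(U).$$
Starting from a polynomial $p$ and iterating $m$ times, we obtain
$$\alpha^m\sum_k(k)_m\|p_k\|^2\le\|\nabla^mp\|^2\le\beta^m\sum_k(k)_m\|p_k\|^2.\tag{18}$$
Each side uses only its own curvature condition.

If $f\in H^m(\mu)$, approximate it by polynomials in that space. Fatou's lemma then gives the left side of (3).

If $\sum_k(k)_m\|f_k\|^2<\infty$, the right side of (18) at orders $1,\dots,m$ shows that $(\Pi_Kf)_K$ is Cauchy in $H^m(\mu)$. Its limit is $f$, which gives the right side of (3). In the remaining cases the inequalities are trivial. □

## B PROOF OF THEOREM 2

Write $P_th(z)=\mathbb Eh(z+\sqrt t\,\xi)$. The map $P_t$ preserves the top-degree part of a polynomial, so it is a bijection of $\mathcal P_K$.

Let $h$ be a polynomial and put $p=P_th$. For fixed $z$, Parseval's identity for the Hermite expansion in $\xi$ reads
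$$\mathbb E\,h(z+\sqrt t\,\xi)^2=\sum_{m\ge0}\frac{t^m}{m!}|\nabla^mp(z)|^2.$$
Integrate against $\mu$ and apply (18) to each term. Since $\sum_m(k)_mx^m/m!=(1+x)^k$, we obtain
$$\sum_k(1+\alpha t)^k\|p_k\|^2\le\mathbb E\,h(Z_t)^2\le\sum_k(1+\beta t)^k\|p_k\|^2.\tag{19}$$

Independence of the noise gives $\mathbb E[Yh(Z_t)]=\langle f,p\rangle$. Hence
$$R^2_{\le K}(Y;Z_t)=\sup_{h\in\mathcal P_K}\big\{2\langle f,P_th\rangle-\mathbb E\,h(Z_t)^2\big\}.$$
For any positive numbers $c_k$, completing squares gives
$$\sup_{p\in\mathcal P_K}\Big\{2\langle f,p\rangle-\sum_kc_k\|p_k\|^2\Big\}=\sum_{k\le K}\frac{\|f_k\|^2}{c_k}.\tag{20}$$
Combining these identities with (19) proves (4) for finite $K$.

The law of $Z_t$ has all exponential moments, so polynomials are dense in its $L^2$ space. Letting $K\to\infty$ proves the remaining case. □

## C PROOFS OF THE PROPOSITIONS

### C.1 Proof of Proposition 1

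We use the contraction theorem of Caffarelli (2000), in the form stated by Chewi & Pooladian (2023). If $\nabla^2V_1\preceq bI$ and $\nabla^2V_2\succeq aI$ with $a,b>0$, then the optimal transport map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{b/a}$-Lipschitz. The optimal maps in the two directions are mutually inverse. Thus $T$ is $\alpha^{-1/2}$-Lipschitz and $T^{-1}$ is $\beta^{1/2}$-Lipschitz.

Work in the Hilbert space of centered square-integrable functions of $Z$, which are also the functions of $X$. Let $\Pi_k'$ project onto polynomials of degree at most $k$ in $X$. Define the self-adjoint operators
$$N=\sum_{k\ge1}k(\Pi_k-\Pi_{k-1}),\qquad N'=\sum_{k\ge1}k(\Pi_k'-\Pi_{k-1}').$$
Both are bounded below by the identity.

Apply Theorem 1 with $m=1$ to both $\mu$ and $\gamma$. By the chain rule, $N^{1/2}$ and $N'^{1/2}$ have the same domain, and on it
$$\|N^{1/2}g\|^2\le\alpha^{-1}\|\nabla_zg\|^2\le\kappa\|\nabla_xg\|^2=\kappa\|N'^{1/2}g\|^2,$$
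$$\|N'^{1/2}g\|^2=\|\nabla_xg\|^2\le\alpha^{-1}\|\nabla_zg\|^2\le\kappa\|N^{1/2}g\|^2.$$

We now follow the relative perturbation method of Li (1998). The operator $A=N^{1/2}N'^{-1/2}$ and its inverse have norm at most $\sqrt\kappa$. By polar decomposition, $E=A-(A^{-1})^*$ satisfies $\|E\|_{\rm op}\le\sqrt\kappa-1/\sqrt\kappa$. Moreover,
$$EN'^{-1/2}=N^{1/2}N'^{-1}-N^{-1/2}.$$

Put $Q=I-\Pi_k'$. Multiplying on the left by $N^{1/2}\Pi_k$ and on the right by $Q$ gives
$$\Pi_kQ=(N\Pi_k)(\Pi_kQ)(N'^{-1}Q)-(N^{1/2}\Pi_k)\,E\,(N'^{-1/2}Q).$$
Therefore
$$\|\Pi_kQ\|_{\rm op}\le\frac{k}{k+1}\|\Pi_kQ\|_{\rm op}+\sqrt{\frac{k}{k+1}}\,\|E\|_{\rm op},$$
which rearranges to $\|\Pi_k(I-\Pi_k')\|_{\rm op}\le\sqrt{k(k+1)}\,\|E\|_{\rm op}$. The same bound holds with the two projections exchanged.

For orthogonal projections, $\|\Pi_k-\Pi_k'\|_{\rm op}$ is the larger of these two norms. Since $\|f\|\le1$, equation 6 follows. Applying it at $k$ and $k-1$, and using $\sqrt{k(k+1)}+\sqrt{k(k-1)}\le2k$, gives the bound on $\Delta_k$. □

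### C.2 Proof of Proposition 2

For $p\in\mathcal P_k$, the functions $f$ and $f-p$ have the same components above degree $k$. The two sides of Theorem 1 therefore give
$$\|\nabla^m(f-\Pi_kf)\|^2\le\beta^m\sum_{j>k}(j)_m\|f_j\|^2\le\kappa^m\|\nabla^m(f-p)\|^2.\qquad\square$$

### C.3 Proof of Proposition 3

Let $\mu'$ be the law of $Z'$, and let $p$ be a polynomial on $\mathbb R^{d'}$ with components $p_k$ taken under $\mu'$. Put $g(z)=\mathbb Ep(\Phi(z)+\sigma\xi)$. This function is locally Lipschitz, and Jensen's inequality gives
$$\|g\|_\mu\le\|p\|_{\mu'},\qquad\|\nabla g\|_\mu\le L\|\nabla p\|_{\mu'}.$$
The left side of (3) for $\mu$ and the right side for $\mu'$ imply $\sum_kk\|g_k\|_\mu^2\le c\sum_kk\|p_k\|_{\mu'}^2$. Hence
$$2\mathbb E[Yp(Z')]-\sum_k(1+c\lambda k)\|p_k\|_{\mu'}^2\ \le\ 2\langle f,g\rangle-\sum_k(1+\lambda k)\|g_k\|_\mu^2\ \le\ \sum_k\frac{\Delta_k(Y;Z)}{1+\lambda k}.$$
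Taking the supremum over $p$, as in (20), proves (8). □

### C.4 Proof of Proposition 4

We first apply the differentiation argument of Gross (1975). Let $\mu_u$ be the law of $Z_u$. The Bakry–Émery criterion and tensorization (Bakry et al., 2014) give the logarithmic Sobolev inequality
$$\mathrm{Ent}_{\mu_u}(\psi^2)\le2(\alpha^{-1}+u)\,\mathbb E_{\mu_u}|\nabla\psi|^2.$$

Put $t=(q-2)/\alpha$. Let $h$ be smooth and bounded, with bounded derivatives and $\inf h>0$. For $0\le u\le t$, define
$$h_u=P_{t-u}h,\qquad b(u)=1+\frac{1+\alpha t}{1+\alpha u}.$$
Then $b(0)=q$, $b(t)=2$ and $b'=-(b-1)/(\alpha^{-1}+u)$. The heat equation gives
$$\frac{d}{du}\log\|h_u\|_{L^{b}(\mu_u)}=\frac{\frac{b'}{b^2}\,\mathrm{Ent}_{\mu_u}(h_u^b)+\frac{b-1}{2}\,\mathbb E_{\mu_u}\big[h_u^{b-2}|\nabla h_u|^2\big]}{\mathbb E_{\mu_u}h_u^b}.$$
The logarithmic Sobolev inequality with $\psi=h_u^{b/2}$ shows that this derivative is nonnegative. Thus $\|P_th\|_{L^q(\mu)}\le\|h\|_{L^2(\mu_t)}$. By approximation and the bound $|P_th|\le P_t|h|$, the inequality extends to all $h\in L^2(\mu_t)$.

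For a polynomial $g=P_th$, the right side of (19) now gives (9), because $\beta t=\kappa(q-2)$. For general $g$, apply this to $\Pi_Kg$ and use Fatou's lemma along an almost surely convergent subsequence.

Finally, let the event $A$ have probability $\delta$, and let $p\in\mathcal P_k$ be centered with $\|p\|=1$. Hölder's inequality and (9) give
$$\big(\mathbb E[\mathbf 1_Ap(Z)]\big)^2\le\delta^{2-2/q}(\kappa q)^k.$$
Choose $q=2\log(1/\delta)/k\ge2$, so that $\delta^{-2/q}=e^k$. Dividing by $\delta(1-\delta)$ and maximizing over $p$ proves (10). □
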